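# SMOOTHED LOWER BOUNDS FOR K-MEANS ON SPARSE DATA WITH ZERO-PRESERVING AND MULTINOMIAL NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-means method has polynomial smoothed running-time if Gaussian noise is added to every coordinate. Such noise makes every point dense, which is a poor model for data such as text. We show that the polynomial bound fails for the two natural perturbations that respect sparsity.

For squared Euclidean distances, take $n$ random sign vectors with a large constant number of non-zero entries, in a suitable dimension $n^{\Theta(1)}$. Perturb every non-zero entry by Gaussian noise whose standard deviation lies between an inverse polynomial and $1/\ln n$. With high probability, k-means then has a run of $2^{n^{\Omega(1)}}$ iterations, although all runs were polynomial before the perturbation.

For the Kullback-Leibler divergence, the natural noise is multinomial: the words of each document are sampled. If the documents may have different lengths of at most $N$, we show that the smoothed running-time is polynomial if and only if $N=O(\log n)$.

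As in the known upper bounds, the running-time is maximized over the initial centers after the perturbation. In our lower bounds, $k$ and the dimension grow polynomially with $n$.

## 1 Introduction

Lloyd's k-means method [13] alternates between assigning points to their closest centers and moving centers to the means of their clusters. It is fast in practice, but it can take superpolynomially many iterations [2], and even $2^{\Omega(n)}$ iterations in the plane [16]. The accepted explanation for this discrepancy is smoothed analysis [15]. Arthur, Manthey, and Röglin [1] proved that Gaussian noise of standard deviation $\sigma$ reduces the expected number of iterations to $\mathrm{poly}(n,1/\sigma)$. This holds for every $k$ and for the worst initial centers.

Manthey and Röglin [14] extended the study to Bregman divergences. Their main example is the clustering of documents under the Kullback-Leibler divergence (KLD). For noise with a bounded density and suitable regularity, they obtained the bounds $\mathrm{poly}(n^{\sqrt k},1/\sigma)$ and $k^{kd}\,\mathrm{poly}(n,1/\sigma)$. They also pointed out that a divergence comes with noise of its own, namely the corresponding exponential family [3]. For KLD this is the multinomial distribution. Their analysis does not apply to it, so they substituted a continuous perturbation of all coordinates. They closed by asking how far the perturbation model can be generalized while keeping a polynomial bound; see also the survey [5].

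There is a good reason to care about the substitution. A document uses a tiny part of the vocabulary. Sampling its words respects this, whereas noise with a density puts every word into every document. Spielman and Teng [15] raised the same concern when they introduced smoothed analysis. They proposed *zero-preserving* perturbations, which affect only the non-zero entries, and *relative* perturbations, which multiply each entry by a random factor. Some smoothed bounds survive zero-preserving perturbations [4]. To our knowledge, the question was open for k-means.

We answer it negatively, both for zero-preserving Gaussian noise and for multinomial noise. No adversary is needed to design the data: long runs exist on random sparse instances. For documents, we also determine the exact order of the length at which polynomial running-time is lost.

Section 2 defines the models and Section 3 states the results. Section 4 contains a construction that is independent of the distance measure, and Section 5 applies it. Section 6 proves the upper bounds, and Section 7 lists open problems.

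## 2 Preliminaries

### 2.1 k-Means Method

We use two Bregman divergences. The first is the squared Euclidean distance $\|x-c\|^2$ on $\mathbb R^d$. The second is $d_{\mathrm{KLD}}(x,c)=\sum_w x_w\ln(x_w/c_w)$ on probability distributions over $d$ words. As usual, terms with $x_w=0$ vanish, and $d_{\mathrm{KLD}}(x,c)=\infty$ if $x_w>0=c_w$ for some $w$.

The method starts with $k$ centers. An *iteration* assigns every point to a closest center and then replaces every center by the mean of its cluster. In case of a tie, a point keeps its cluster if possible. Empty clusters are removed. The method stops when an iteration changes nothing.

Let $\mathrm{It}_k(\mathcal X)$ be the maximum number of iterations on the data set $\mathcal X$ over all initial centers. The *smoothed running-time* is the largest value of $\mathrm E[\mathrm{It}_k(\mathcal X)]$ that an adversary can achieve by choosing the unperturbed instance. This is the quantity bounded in [1, 14].

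### 2.2 Perturbation Models

**Zero-preserving noise.** The adversary chooses $n$ points in $[-1,1]^d$. An independent $\mathcal N(0,\sigma^2)$ variable is added to every non-zero entry. All our unperturbed entries lie in $\{-1,0,1\}$, so this is the same as a relative perturbation.

A *random $s$-sparse sign vector* has a uniformly random set of $s$ coordinates as its support, and independent uniform signs there.

**Multinomial noise.** For each document, the adversary chooses a distribution $\mu$ over the words and a length $M$. Then $M$ words are drawn independently from $\mu$. As in [14], the data point is the vector of relative frequencies, and all points have the same weight.

For a *random $s$-sparse document*, $M$ is a uniform integer in $(N/2,N]$. A set of $s$ words is chosen uniformly, and $\mu$ is uniform in the simplex over this set. It is a classical fact that, given $M$ and the set, all $\binom{M+s-1}{s-1}$ vectors of word counts are then equally likely.

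In both cases, we call the random set of $s$ coordinates the *frame* of the point.

## 3 Our Contributions

### 3.1 Results

There are an integer $C$ and a number $c>0$, both absolute constants, for which the next two theorems hold. In both, $s\ge 7C$ is a fixed integer and
$$d^{C}\le n\le d^{s/7}.\tag{1}$$

**Theorem 3.1.** *Let $2^{-d^{1/4}}\le\sigma\le1/\ln n$. Let $\mathcal X$ consist of $n$ independent random $s$-sparse sign vectors, perturbed by zero-preserving noise. There is a $k=k(n,d,s)$ such that, for squared Euclidean distances,*
$$\mathrm{It}_k(\mathcal X)\ge 2^{\lfloor d^{1/4}\rfloor}$$
*with probability $1-o(1)$ as $d\to\infty$.*

**Theorem 3.2.** *Let $(N+1)^s\le d$. Let $\mathcal X$ consist of $n$ independent random $s$-sparse documents. There is a $k=k(n,d,s,N)$ such that, for KLD,*
$$\mathrm{It}_k(\mathcal X)\ge 2^{\lfloor cN\rfloor}$$
*with probability $1-o(1)$ as $N\to\infty$.*

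The following upper bounds are simple. They use the grid argument of Har-Peled and Sadri [10].

**Theorem 3.3.** *For every $k$ and $d$, the following hold.*

1. *On $n$ unperturbed $s$-sparse sign vectors, $\mathrm{It}_k\le sn^5+3$ for squared Euclidean distances.*
2. *On any $n$ documents whose lengths divide $\Lambda$, $\mathrm{It}_k\le\Lambda^2n^5\ln n+3$ for KLD. If all lengths are at most $N$, then $\mathrm{It}_k\le 9^Nn^5\ln n+3$.*

Thus, in Theorem 3.1 it is the noise that creates the long runs. In Theorem 3.2 the exponent is optimal up to a constant factor, and different lengths are necessary.

Both lower bounds use $k=n-o(n)$. An adversary can make $k$ much smaller.

**Corollary 3.4.** *Fix $\alpha\in(0,1]$ and let the adversary choose $k,d\le n^\alpha$.*

1. *For squared Euclidean distances and zero-preserving noise with $n^{-O(1)}\le\sigma\le1/\ln n$, the smoothed running-time is at least $2^{n^{\Omega(1)}}$.*
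2. *For KLD and multinomial noise with lengths at most $N=N(n)$, the smoothed running-time is bounded by a polynomial in $n$ if and only if $N=O(\log n)$.*

### 3.2 Main Idea and Technical Difficulties

Random sparse points are far from each other. An initial center placed on a point therefore captures this point and nothing else. This allows us to select a sub-instance.

Selection alone does not suffice. The potential is polynomially bounded, so in almost all iterations of a very long run the centers barely move. Moreover, every reassigned point must be almost exactly tied between two centers. The required precision is exponential, while polynomially many samples provide individual points only with polynomial precision.

We obtain the ties from sparsity. If two centers have the same norm and agree on the support of a point, then the point is tied between them regardless of its noise. We keep the centers almost fixed by moving many groups of points at once, so that their contributions cancel. The *means* of these groups can be prescribed with exponential precision.

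The main difficulty is that all these groups must decide to move in the same iteration. Otherwise the cancellation fails and the ties are destroyed. Two special sites, which we call ports, spread the incentive to move evenly over the groups.

## 4 A Long Run That Tolerates Noise

Fix an integer $L\ge2$ and let $\lambda=2^{-8}$.

### 4.1 A Counter

Our counter is a chain of folded maps, in the spirit of Nesterov's Chebyshev-Rosenbrock functions [8]. We realize it as a threshold network. Long runs of symmetric threshold networks are classical [7], but we need the special form of Lemma 4.2.

Let $Z$ be the piecewise linear function on $\{0,\dots,16\}$ with $Z(0)=Z(8)=Z(16)=0$ and $Z(4)=Z(12)=16$. Its slopes are $\gamma_j=Z(j)-Z(j-1)=\pm4$.

Every level $\ell\in[L]$ has a position $\varphi_\ell\in\{0,\dots,16\}$, which is initially $0$. Its *target* is $\theta_1=4$ for $\ell=1$ and $\theta_\ell=Z(\varphi_{\ell-1})$ otherwise. Its *lag* is $\Delta_\ell=\theta_\ell-\varphi_\ell$, and we put $\Delta_{L+1}=0$.

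In a step, all levels act simultaneously. A level with $\Delta_\ell\ne0$ moves by one towards its target, unless it is *blocked*. It is blocked if the resulting change of $Z(\varphi_\ell)$, multiplied by $\Delta_{\ell+1}$, is positive.

**Lemma 4.1.** *We always have $|\Delta_\ell|\le4$. The state changes in each of the first $2^L$ steps.*

*Proof.* The bound holds initially. Suppose that $0<\Delta_\ell\le4$. The move of level $\ell$ keeps the lag in $[0,4]$, and by the blocking rule the target changes by $0$ or $-4$. Negative lags are symmetric, and a zero lag changes by at most $4$. This proves the first claim.

The last level with a non-zero lag is not blocked. So the counter stops only when all lags vanish, and then $\varphi_1=4$ and $\varphi_2=16$.

Call a time interval a *sweep* of level $\ell$ if $\varphi_\ell\le4$ at one end and $\varphi_\ell\ge12$ at the other. During a sweep, $\varphi_\ell$ visits $4,8,12$ in this or the reverse order. At these times $\theta_{\ell+1}$ equals $16,0,16$. By the first claim, the sweep contains two sweeps of level $\ell+1$ with disjoint interiors. Hence level $L$ makes at least $2^{L-2}$ sweeps before the counter stops, and each takes at least $8$ steps. □

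We encode the state by the bits $b_u$ of the *units* $u=(\ell,j)\in[L]\times[16]$, where $b_u=1$ if and only if $\varphi_\ell\ge j$. We introduce *nodes* $P_1,\dots,P_{L+1}$ and $Q_1,\dots,Q_L$. For $u=(\ell,j)$, let
$$\delta_{u,P_\ell}=\delta_{u,Q_\ell}=1,\qquad \delta_{u,P_{\ell+1}}=\gamma_j,$$
and let $\delta_{uv}=0$ for all other nodes $v$. The *load* of $v$ is $\mathrm{ld}_v(b)=\sum_u\delta_{uv}b_u$. Finally, let
$$g_{P_\ell}=\lambda^\ell,\qquad g_{Q_\ell}=(3-36\lambda)\lambda^\ell\quad(\ell\le L),\qquad g_{P_{L+1}}=2\lambda^{L+1}.$$

**Lemma 4.2.** *For every unit $u$ of level $\ell$ there is a number $\tau_u=O(\lambda^\ell)$ such that the affine function*
$$F_u(b)=\sum_v\delta_{uv}\,g_v\,\mathrm{ld}_v(b)-\tau_u$$
*has the following property. In every state $b$ reached by the counter, $|F_u(b)|\ge2\lambda^{\ell+1}$, and the next value of $b_u$ is $1$ if and only if $F_u(b)>0$.*

*Proof.* Let $u=(\ell,j)$, $\varphi=\varphi_\ell$, and $\theta=\theta_\ell$. Put
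$$G=\theta-4\lceil j/4\rceil+4(\varphi-j+1),$$
$$H=\gamma_j\bigl(2Z(\varphi)-Z(j)-Z(j-1)-\Delta_{\ell+1}\bigr)-36\bigl(\varphi-j+\tfrac12\bigr).$$
Up to a bounded term that depends only on $j$, the sum $G+\lambda H$ equals
$$(\theta+\varphi)+(3-36\lambda)\varphi+\lambda\gamma_j\bigl(2Z(\varphi)-\Delta_{\ell+1}\bigr).$$
Here $\theta+\varphi$ is the load of $P_\ell$, plus $4$ if $\ell=1$. Next, $\varphi$ is the load of $Q_\ell$. The last bracket is the load of $P_{\ell+1}$, or twice this load if $\ell=L$. So we can choose $\tau_u$ such that $F_u=\lambda^\ell(G+\lambda H)$ in all states of the counter.

Both $\theta$ and $G$ are multiples of $4$, and $|\theta-\varphi|\le4$. This has two consequences:

- If $j>\varphi$, then $G\le0$, with equality exactly if $j=\varphi+1$ and $\theta>\varphi$.
- If $j\le\varphi$, then $G\ge0$, with equality exactly if $j=\varphi$ and $\theta<\varphi$.

Also $\lambda|H|\le720\lambda<3$. Thus, if $G\ne0$, then the bit keeps its value, $F_u$ has the corresponding sign, and $|F_u|\ge\lambda^\ell$.

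If $G=0$ and $j=\varphi+1$, then $H=2-\gamma_j\Delta_{\ell+1}$. This is at most $-2$ if the upward move is blocked, and at least $2$ otherwise. If $G=0$ and $j=\varphi$, then $H=-2-\gamma_j\Delta_{\ell+1}$. This is at least $2$ if the downward move is blocked, and at most $-2$ otherwise. □

### 4.2 Atoms and Sites

We now turn the counter into a process that resembles k-means. *Atoms* play the role of points and *sites* play the role of clusters. Each atom has one or two *admissible* sites. It is called *ballast* in the first case and *movable* in the second.

An atom also has a *charge* and an *offset*. Later, the charge will be visible in every data point that represents the atom, whereas the offset will be an exponentially small shift of their mean.

Let $Y=112L$. For $y\in\mathbb R^{[Y]}$ and $z\in\mathbb R^{\{0,\dots,Y\}}$, define the *score*
$$S(y,z)=\sum_{j=1}^Yy_jz_j-z_0^2 .$$

**Lemma 4.3.** *There are an absolute constant $C_1$, $K=O(L)$ sites, and $O(L)$ atoms with the following properties.*

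*Atom $a$ has a charge $y_a\in\{-1,0,1\}^{[Y]}$ with at most two non-zero entries, and an offset $o_a\in\mathbb R^{\{0,\dots,Y\}}$ with entries $O(L)$. Both vanish outside a set $J_a$ of at most $336$ indices.*

*There are placements $A_0,\dots,A_{2^L}$ of the atoms on admissible sites. Consecutive placements differ, and no site is ever empty. For $t<2^L$, let $z_v$ be the average offset of the atoms at site $v$ in $A_t$. Then:*

1. *The charges at every site sum to zero in $A_t$, and all entries of $z_v$ are $O(1)$.*
2. *Every movable atom $a$ satisfies $0\notin J_a$ and has a scale $\omega_a\in[2^{-8L},1]$. If $v$ is its site in $A_{t+1}$ and $v'$ is its other admissible site, then*
$$S(y_a,z_v)-S(y_a,z_{v'})\ge\omega_a/C_1 .$$
*Moreover, both $z\in\{z_v,z_{v'}\}$ satisfy $z_0^2\le C_1\omega_a$ and $|z_j|\le C_1\omega_a$ for all $j\in J_a$.*

*Proof.* Let $W$ be a large integer. Until we fix $W$ at the end, the constants in $O(\cdot)$ do not depend on it.

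**Sites and tokens.** The sites are the nodes, two private sites $u^+$ and $u^-$ for every unit $u$, and two *ports* $\oplus$ and $\ominus$.

A unit $u=(\ell,j)$ has eight *tokens* $e=1,\dots,8$. Each token has a site $v_e$ and a sign $\eta_e$:

| $e$ | 1 | 2 | 3, 4, 5, 6 | 7 | 8 |
|---|---|---|---|---|---|
| $v_e$ | $P_\ell$ | $Q_\ell$ | $P_{\ell+1}$ | $u^+$ | $u^-$ |
| $\eta_e$ | $1$ | $1$ | $\gamma_j/4$ | $1$ | $-1$ |

The unit owns seven of the indices in $[Y]$. Let $f_1,\dots,f_7$ be their unit vectors and let $f_0=f_8=0$. Put $y_e=\eta_e(f_e-f_{e-1})$. Then
$$\sum_e\eta_ey_e=0.\tag{2}$$

Token $e$ consists of two movable atoms. The first has charge $y_e$ and admissible sites $v_e$ and $\oplus$. The second has the opposite charge, the opposite offset, and admissible sites $v_e$ and $\ominus$.

In state $b$, the token is *in* if $\eta_e(2b_u-1)=1$, and then both atoms are at $v_e$. Otherwise it is *out*, and its atoms are at their ports. Let $A_t$ be the placement for the state of the counter after $t$ steps. Consecutive placements differ by Lemma 4.1.

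**Ballast.** For every token with $\eta_e=1$, port $\oplus$ gets a ballast atom of charge $-y_e$. Port $\ominus$ gets ballast with the opposite charges and offsets.

We add ballast of charge zero until, in state $b=0$, every node holds $W$ atoms, every private site holds $W^2$ atoms, and every port holds $W^2L$ atoms. In state $b$, these numbers become $W+2\,\mathrm{ld}_v(b)$, $W^2+O(1)$, and $W^2L+O(L)$, respectively.

Away from the ports, the two atoms of a token cancel. At a port, the tokens of $u$ that are out cancel against the ballast. This is immediate if $b_u=0$ and follows from (2) if $b_u=1$. So the charges at every site sum to zero.

**Offsets at index 0.** For a node $v$, let $\kappa_v=g_vW/4$. For a unit $u$ of level $\ell$, choose non-negative numbers $\kappa_{u^+},\kappa_{u^-}=O(W\lambda^\ell)$ with
$$\kappa_{u^+}-\kappa_{u^-}=\tau_u-\sum_v\delta_{uv}\kappa_v .$$
Put $\beta_v(b)=\kappa_v-g_v\mathrm{ld}_v(b)$ for nodes and $\beta_v(b)=\kappa_v$ for private sites. For the tokens of $u$, this gives
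$$\sum_e\eta_e\beta_{v_e}(b)=-F_u(b).\tag{3}$$

At every node, one ballast atom gets the offset $W\sqrt{\kappa_v}$ at index $0$. At every private site, one ballast atom gets $W^2\sqrt{\kappa_v}$. All other offsets vanish at index $0$.

For a node, we obtain $z_{v,0}^2=\kappa_v(1+2\,\mathrm{ld}_v(b)/W)^{-2}$, where the load is at most $32$. For a private site, we obtain $z_{v,0}^2=\kappa_v(1+O(W^{-2}))$. Hence every token of level $\ell$ satisfies
$$z_{v_e,0}^2=\beta_{v_e}(b)+O(\lambda^\ell/W).\tag{4}$$

**Offsets at the other indices.** For a token $e$ of $u$, let
$$\rho_e(b)=-\beta_{v_e}(b)-\eta_eF_u(b)/8 .$$
By (3), $\sum_e\eta_e\rho_e(b)=0$. Define $\pi(b)\in\mathbb R^{[Y]}$ by giving the $i$-th index of $u$ the value $\sum_{e\le i}\eta_e\rho_e(b)$. Then $\langle y_e,\pi(b)\rangle=\rho_e(b)$ for all eight tokens. The entries of $\pi(b)$ owned by level $\ell$ are $O(W\lambda^\ell)$.

The map $\pi$ is affine, say $\pi(b)=\pi^0+\sum_ub_u\pi^u$. If $u$ has level $\ell$, then $\pi^u$ is supported on the at most $3\cdot16\cdot7=336$ indices owned by the levels $\ell-1$, $\ell$, and $\ell+1$. We take these indices as $J_a$ for the movable atoms of $u$ and for their ballast at the ports. All remaining atoms have $J_a=\{0\}$.

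Token 8 of $u$ is out exactly if $b_u=1$. Its first atom gets the offset $W^2L\,\pi^u$. The ballast atom at $\oplus$ that belongs to token 7 of $u$ gets the restriction of $W^2L\,\pi^0$ to the indices of $u$. Their counterparts get the opposite offsets, and all other offsets vanish on $[Y]$.

Thus $z_v$ vanishes on $[Y]$ unless $v$ is a port. At the ports, $z_{\oplus,0}=0$ and
$$z_\oplus=-z_\ominus=\bigl(1+O(W^{-2})\bigr)\,\pi(b).\tag{5}$$

**Decisions.** By (4) and (5), for either atom of a token $e$ of level $\ell$, the score at $v_e$ minus the score at its port is
$$-\beta_{v_e}(b)-\rho_e(b)+O(\lambda^\ell/W)=\eta_eF_u(b)/8+O(\lambda^\ell/W).$$
Fix $W$ so large that the error is at most $\lambda^{\ell+1}/8$. By Lemma 4.2, the difference then has absolute value at least $\lambda^{\ell+1}/8$. It is positive exactly if the token is in at time $t+1$. With $\omega_a=\lambda^\ell$, the remaining bounds follow from (4) and (5). □

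### 4.3 Addresses

The k-means method knows nothing about admissible sites. We enforce them by additional coordinates, on which the centers must stay fixed when atoms move.

Number the sites $1,\dots,K$ and choose a prime $q$ with $K<q\le2K$. Any three of the vectors $\nu_v=(1,v,v^2)\in\mathbb F_q^3$, $0\le v\le K$, are linearly independent. We consider the $Kq$ planes
$$H_{v,i}=\{p\in\mathbb F_q^3\mid\nu_v\cdot p=i\},\qquad v\in[K],\ i\in\mathbb F_q .$$

Let $v$ and $v'$ be the admissible sites of an atom $a$, where $v'=0$ for ballast. Choose $h_a\neq0$ with $\nu_v\cdot h_a=\nu_{v'}\cdot h_a=0$. For every $p\in\mathbb F_q^3$, we create a *copy* $(a,p)$ with the *address* $\{p,p+h_a\}$. There are $O(L^4)$ copies. At time $t$, copy $(a,p)$ is assigned to the plane $H_{v,\nu_v\cdot p}$, where $v$ is the site of $a$ in $A_t$.

**Lemma 4.4.**

1. *The planes that contain the whole address of $(a,p)$ are exactly the planes $H_{v,\nu_v\cdot p}$ with $v$ admissible for $a$.*
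2. *The plane $H_{v,i}$ is assigned exactly $q^2$ copies of every atom at $v$, and nothing else. The addresses of these $q^2$ copies cover every element of the plane exactly twice.*

*Proof.* By linear independence, $\nu_v\cdot h_a=0$ holds for a site $v$ exactly if $v$ is admissible. In this case, translation by $h_a$ permutes $H_{v,i}$. □

In Section 5 we select a *group* of data points for every copy. The groups are disjoint and have equal size. In *configuration $t$*, every plane has an *active* cluster, which consists of the groups assigned to it at time $t$. Every unselected point forms a cluster of its own. This determines $k$.

We start k-means with the means of configuration $0$. To obtain $2^L$ iterations, it suffices to show that the means of configuration $t$ induce configuration $t+1$ for all $t<2^L$.

### 4.4 Tags

Only a few non-zero entries of a selected point will encode its atom and address. The others lie in a set of $T$ coordinates called *tags*. We choose $T$ as a multiple of $s!$ with $d/3\le T\le d/2$.

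Two frames share at least $s/3$ coordinates with probability $O(d^{-s/3})$. By (1) and a union bound, with probability $1-o(1)$,
$$\text{any two frames share fewer than } s/3\text{ coordinates.}\tag{6}$$

A *request* is a property of a single point, together with a number $r\ge5$, such that the tags in the frame of a point with this property form a uniformly random $r$-set of tags. A set of points *fulfills* the request if they all have the property and their tag sets partition the tags.

**Lemma 4.5.** *Consider at most $d^8$ requests, each of whose properties has probability at least $d^{-C_0}$. If $n\ge d^{C_0+12}$, then with probability $1-o(1)$ they can be fulfilled by pairwise disjoint sets of points.*

*Proof.* We use the theorem of Johansson, Kahn, and Vu [11]: for fixed $r$ dividing $T$, a uniformly random $r$-uniform hypergraph with $T$ vertices and $\omega(T\log T)$ edges has a perfect matching with probability $1-o(1)$.

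Give every request $d$ separate batches of $d^{C_0+3}$ points. With probability $1-o(1)$, a batch contains $T^2$ points with the property, and their tag sets are distinct because $r\ge5$. So for large $d$, every batch fulfills the request with probability at least $1/2$. Some request fails with probability at most $d^82^{-d}$. □

## 5 Applying the Construction

In both applications, $\varepsilon=2^{-9L}$ and the exponent $C_0$ is an absolute integer constant. We let $C$ be the larger of the two values of $C_0+12$.

### 5.1 Squared Euclidean Distances

We prescribe the mean of a group by choosing among many noisy candidates. The following second-moment argument is standard for random number partitioning [6, 12]. We include it because our dimension grows.

**Lemma 5.1.** *Let $0<\xi\le1$, $\tau\in[-1,1]^D$, and $m\ge2D\ln(3\sqrt m/\xi)$. Consider $m$ lists of $B$ vectors each, all independent standard Gaussian vectors in $\mathbb R^D$. With probability at least $1-7m/B$, we can choose one vector from every list such that their sum lies in $\tau+[-\xi,\xi]^D$.*

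*Proof.* Note that $m\ge2D$. A fixed choice succeeds with probability
$$p\ge(2\xi)^D(2\pi m)^{-D/2}e^{-2D/m}\ge e^{-1}(2\xi)^D(2\pi m)^{-D/2}\ge e^{-m}.$$

We claim that two choices that agree in exactly $i$ lists both succeed with probability at most $e^{2i}p^2$. For $i=0$, they are independent. For $i>m/2$, the claim follows from $p\ge e^{-m}$. For $1\le i\le m/2$, condition on the vectors of the first choice. The second choice has $m-i$ fresh vectors, so it succeeds with probability at most
$$(2\xi)^D\bigl(2\pi(m-i)\bigr)^{-D/2}\le e\,p\,(1-i/m)^{-D/2}\le e^{1+Di/m}p\le e^{2i}p .$$

For two uniformly random choices, $i$ is binomial with parameters $m$ and $1/B$. The number $X$ of successful choices therefore satisfies
$$\frac{\mathrm E[X^2]}{\mathrm E[X]^2}\le\Bigl(1+\frac{e^2-1}{B}\Bigr)^m\le e^{7m/B}.$$
Now use $\Pr[X>0]\ge\mathrm E[X]^2/\mathrm E[X^2]$. □

*Proof of Theorem 3.1.* Let $L=\lfloor d^{1/4}\rfloor$ and $R=\lceil8C_1^2\rceil$. Besides the tags, we use the following $o(d)$ coordinates:

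- one coordinate for every element of $\mathbb F_q^3$;
- a *block* of $R$ coordinates for every $j\in[Y]$;
- a block consisting of a single coordinate, called $0$, for $j=0$.

We put $y_{a,0}=0$. The *core* of copy $(a,p)$ is the vector with value $1$ on its address, value $y_{a,j}$ throughout block $j$, and value $0$ elsewhere. Its *ideal mean* is obtained from the core by adding $\varepsilon o_{a,0}$ in coordinate $0$ and $\varepsilon^2o_{a,j}/(2R)$ throughout every block $j\ge1$.

**Bundles.** We first look only at the unperturbed points. List the coordinates of all blocks $j\in J_a$ with $y_{a,j}=0$, and pad the list with blanks to length $E=336R$.

A *bundle* for $(a,p)$ contains $T$ points for every list entry and every sign $\eta=\pm1$. These points agree with the core, except that they have the value $\eta$ in the listed coordinate, if there is one, and in $r$ tags. The number $r$ is determined by the sparsity $s$. The tag sets of the $T$ points form $r$ partitions of the tags.

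A bundle has $2ET$ points, and its mean is exactly the core. It can be assembled from $O(1)$ requests. Each request prescribes at most $2R+3$ non-zero coordinates outside the tags. So its probability is $\Omega(d^{-2R-3})$, and $C_0=2R+4$ is suitable. There are $O(d)$ copies. By Lemma 4.5, with probability $1-o(1)$ we find $d^6$ bundles for every copy, all disjoint.

**Groups.** Now we reveal the noise. Since $\sigma\le1/\ln n$, with probability $1-o(1)$ all noise values are $o(1)$.

Fix a copy. Its bundles all use the same $D\le d$ coordinates, and these include every coordinate in which the ideal mean differs from the core. The total noise vectors of the bundles are independent and identically distributed. Their $D$ coordinates are independent centered Gaussians with variances between $\sigma^2$ and $2ET\sigma^2$.

Normalize these variances to $1$, and apply Lemma 5.1 with $m=d^2$, $B=d^4$, and $\xi=\varepsilon^3$. The target is the normalized total noise that would give $m$ bundles their ideal mean. Its entries are $O(d^3L\varepsilon/\sigma)=o(1)$. The lemma fails for some copy with probability $O(d\cdot m/B)=o(1)$.

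The $m$ chosen bundles form the group of the copy. Its mean is within $\varepsilon^3$ of the ideal mean in every coordinate.

**Iterations.** Consider configuration $t$. By Lemmas 4.3 and 4.4, the center $c$ of a plane $H=H_{v,i}$ has the following entries, each up to an error of $\varepsilon^3$:

- $2/q^2$ on $H$;
- $\varepsilon z_{v,0}$ in coordinate $0$;
- $\varepsilon^2z_{v,j}/(2R)$ throughout block $j\ge1$;
- zero elsewhere.

A point $x$ chooses the center that maximizes $\Gamma(x,c)=2\langle x,c\rangle-\|c\|^2$. Let $x$ belong to the group of $(a,p)$, and let $\bar x_j$ be its average over block $j$. Then
$$\Gamma(x,c)=\frac4{q^2}\Bigl(\sum_{w\in H}x_w-1\Bigr)+2\varepsilon x_0z_{v,0}+\varepsilon^2S(\bar x,z_v)+O(d\varepsilon^3).\tag{7}$$

If $H$ contains the whole address, then (7) equals $(4+o(1))/q^2$. Otherwise, it is at most $o(1)/q^2$. For an unselected point $x'$, property (6) gives $\Gamma(x,x')\le2s/3-s+o(1)<0$. So $x$ chooses a plane that contains its address. This settles the case of ballast.

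Now let $a$ be movable. The first term of (7) is *exactly* the same for its two planes, whatever the noise. The second term vanishes because $0\notin J_a$. Furthermore, $\bar x$ vanishes outside $J_a$, and
$$\|\bar x-y_a\|_1\le1/R+o(1)\le2/R .$$
By Lemma 4.3, the plane prescribed by configuration $t+1$ beats the other plane by at least
$$\varepsilon^2\omega_a\Bigl(\frac1{C_1}-\frac{4C_1}R\Bigr)-O(d\varepsilon^3)\ge\varepsilon^2\Bigl(\frac{2^{-8L}}{2C_1}-O(d\,2^{-9L})\Bigr)>0 .$$

Finally, an unselected point has distance zero from its own center and from no other. Thus configuration $t$ induces configuration $t+1$. □

### 5.2 Kullback-Leibler Divergence

A single document has only precision $1/N$. We get exponential precision by averaging documents of different prime lengths. Let $m$ be the number of primes in $(N/2,N]$.

**Lemma 5.2.** *Fix $s$ and let $N$ be large. Let $\mu$ be a distribution on $s$ words, all of whose entries exceed $4/N$. Partition the words into classes on which $\mu$ is constant. Assume that one class is a single word $w^*$ with $\mu_{w^*}=1/8$. Then there are $mN$ documents with lengths in $(N/2,N]$ such that the following hold.*

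1. *Each of these documents $x$ contains exactly the $s$ given words, is constant on every class, and satisfies $|x_w-\mu_w|\le4/N$ for $w\ne w^*$.*
2. *Their mean is within $s2^{-N/2}$ of $\mu$ in every entry.*

*Proof.* Let $M_1,\dots,M_m$ be the primes in $(N/2,N]$. Their product $\Lambda$ is $e^{(1/2+o(1))N}\ge2^{N/2}$ by the prime number theorem. We use $N$ documents of each length $M_i$.

Consider a word $w\ne w^*$; the other words of its class are treated identically. Every multiple of $1/\Lambda$ can be written as $\sum_ia_i/M_i$ with integers $a_i$. Do this for the multiple closest to $mN\mu_w$.

By moving integers from one summand to the next, we can ensure that the $i$-th partial sum is within $1/2$ of $iN\mu_w$ for all $i$. Then $|a_i/M_i-N\mu_w|\le1$.

Spread $a_i$ occurrences of $w$ as evenly as possible over the $N$ documents of length $M_i$. Each count is within $2$ of $M_i\mu_w$, and hence positive. The mean frequency of $w$ is within $1/\Lambda$ of $\mu_w$. Finally, fill every document with $w^*$, whose frequency is then at least $1/8-4s/N>0$. □

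*Proof of Theorem 3.2.* Let $L=\lfloor cN\rfloor$ for a sufficiently small absolute constant $c$, and let $J=336$. Besides the tags, we use one word for every element of $\mathbb F_q^3$ and two words $j^+,j^-$ for every $j\in\{0,\dots,Y\}$. Let $r=s-2J-6$.

**Templates.** For every atom $a$, extend $J_a\setminus\{0\}$ to a set $J'_a\subseteq[Y]$ of size exactly $J$. For every copy $(a,p)$ and every $i\in[Y]\setminus J_a'$, we define a *template*. This is the following distribution on $s$ words:

| words | probability of each |
|---|---|
| $p$ and $p+h_a$ | $1/8$ |
| $0^\pm$ | $(1\pm\varepsilon o_{a,0})/8$ |
| $j^\pm$ for $j\in J_a'$ | $\bigl(1\pm(y_{a,j}/2+Y\varepsilon^2o_{a,j})\bigr)/(8Y)$ |
| $i^\pm$ | $(1-J/Y)/8$ |
| $r$ placeholders for tags | $1/(4r)$ |

After averaging over $i$, the formula in the third row holds for every $j\in[Y]$.

For small $c$ and large $N$, all entries exceed $4/N$. We apply Lemma 5.2 with $w^*=p$. The placeholders form one class, every pair $\{j^+,j^-\}$ in the template with $j\notin J_a$ forms a class, and all other classes are singletons. We call the resulting documents *profiles*. There are $O(N^7)\le d$ profiles in total.

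**Groups.** For every profile, we request documents that have exactly its length and its word counts, with arbitrary tags for the placeholders. A random document has this property with probability at least
$$(N+1)^{-s}\binom Tr\Big/\binom ds=\Omega(d^{-2J-7}).$$
So Lemma 4.5 applies with $C_0=2J+8$.

The group of a copy consists of all documents found for its profiles. Every group has $(Y-J)\,mN\,T/r$ documents, and its mean gives the same weight to all tags.

**Iterations.** Consider configuration $t$. By Lemmas 4.3, 4.4, and 5.2, the center of a plane $H$ of site $v$ has the following entries, each up to a factor $1+O(N2^{-N/2})$:

- $1/(4q^2)$ on $H$;
- $(1\pm\varepsilon z_{v,0})/8$ on $0^\pm$;
- $(1\pm Y\varepsilon^2z_{v,j})/(8Y)$ on $j^\pm$ for $j\ge1$;
- $1/(4T)$ on every tag;
- zero elsewhere.

Let $x$ belong to the group of $(a,p)$. It contains all $s$ words of its frame. By (6), its divergence from every unselected document is infinite. So is its divergence from the center of every plane that does not contain its whole address. This settles the case of ballast.

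Now let $a$ be movable. The document chooses the center that maximizes $\sum_wx_w\ln c_w$. By Lemma 5.2, we have:

- $x_{0^+}=x_{0^-}=1/8+O(1/N)$;
- $x_{j^+}=x_{j^-}$ for $j\notin J_a$;
- $x_{j^+}-x_{j^-}=y_{a,j}/(8Y)+O(1/N)$ for $j\in J_a$.

The constants in these estimates are absolute. Up to a term that is the same for both planes, $\sum_wx_w\ln c_w$ equals
$$Y\varepsilon^2\sum_{j\in J_a}(x_{j^+}-x_{j^-})z_{v,j}-\varepsilon^2x_{0^+}z_{v,0}^2+O\bigl(Y^2\varepsilon^4+N2^{-N/2}\bigr).$$
By the bounds on $z_v$ in Lemma 4.3, this is
$$\frac{\varepsilon^2}8\Bigl(S(y_a,z_v)+O(\omega_aY/N)\Bigr)+O\bigl(Y^2\varepsilon^4+N2^{-N/2}\bigr).$$

Since $Y/N\le112c$, the error inside the bracket is at most $\omega_a/(4C_1)$ for small $c$. The other error is $o(\varepsilon^2\omega_a)$ if $c<1/52$, because $\varepsilon^2\omega_a\ge2^{-26L}$. By Lemma 4.3, $x$ strictly prefers the plane prescribed by configuration $t+1$.

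An unselected document has divergence zero from its own center and positive divergence from every active center. Identical unselected documents may merge into one cluster in the first iteration, which has no effect on the rest of the run. Hence the active clusters pass through all configurations. □

## 6 Upper Bounds and the Threshold

*Proof of Theorem 3.3.* The *potential* is the total divergence of the points from their centers. It never increases. If a center moves from $c$ to $c'$, then it drops by at least the divergence from $c'$ to $c$ [3, Proposition 1]. If no center moves, then the next iteration is the last one.

For sign vectors, the potential after the first iteration is at most $sn$. Two different means differ by at least $n^{-2}$ in some coordinate. So every later move of a center gains at least $n^{-4}$.

For documents, every point $x$ and the mean $c$ of its cluster satisfy $c\ge x/n$. So the potential after the first iteration is at most $n\ln n$. Two different means have $\ell_1$-distance at least $2/(n^2\Lambda)$. By Pinsker's inequality, every later move gains at least $(n^2\Lambda)^{-2}$. Finally, $\mathrm{lcm}(1,\dots,N)<3^N$ [9]. □

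*Proof of Corollary 3.4.* Let $s=7C$, $d=\lfloor n^{\alpha/(2C)}\rfloor$, and $n_0=d^C$. Apply Theorem 3.1 or 3.2 to $n_0$ points. In the latter case, use the length parameter
$$N'=\min\{N,\lfloor d^{1/s}\rfloor-1\}.$$
By averaging, there is a fixed unperturbed instance for which the construction succeeds with probability $1-o(1)$ over the noise alone.

Add $n-n_0$ copies of the unit vector of a new coordinate, and give them one additional center. For KLD, these documents are noise-free and at infinite divergence from all other centers. The old documents are at infinite divergence from the new center.

For squared Euclidean distances, with probability $1-o(1)$ the new points are at distance $o(1)$ from their center and at distance at least $1-o(1)$ from all other centers. The new center has a negative value of $\Gamma$ for every old point, whereas the center chosen by that point has a positive value. So in both cases the long run is unchanged.

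This proves the first claim. It also gives the lower bound $2^{\Omega(N')}$ for large $N'$, which is not polynomially bounded if $N/\log n$ is unbounded. If $N=O(\log n)$, then Theorem 3.3 gives a polynomial bound. □

## 7 Concluding Remarks

The polynomial smoothed bound for k-means depends on perturbing entries that are zero. It fails for zero-preserving and relative Gaussian noise, already on random sparse sign vectors. For KLD with its natural noise, a polynomial bound for arbitrary document lengths up to $N$ holds exactly when $N=O(\log n)$. An explanation of the speed of k-means in these models must therefore use something else, such as the seeding or a small number of clusters.

Our initial centers are chosen with knowledge of the perturbed data. We do not know whether the lower bounds persist for centers that are fixed in advance or chosen at random, or for constant $k$.

The proof of Theorem 3.1 uses entries of both signs, and the proof of Theorem 3.2 uses the discreteness of word counts. It remains open whether k-means has polynomial smoothed running-time under continuous zero-preserving noise when all non-zero entries are positive and bounded away from zero.

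## References

[1] D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the k-means method. *Journal of the ACM*, 58(5), 2011.

[2] D. Arthur and S. Vassilvitskii. How slow is the k-means method? In *Proc. 22nd Symp. on Computational Geometry*, 2006.

[3] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[5] J. Blömer, C. Lammersen, M. Schmidt, and C. Sohler. Theoretical analysis of the k-means algorithm – a survey. arXiv:1602.08254, 2016.

[6] K. P. Costello. Balancing Gaussian vectors. *Israel Journal of Mathematics*, 172, 2009.

[7] E. Goles and J. Olivos. The convergence of symmetric threshold automata. *Information and Control*, 51(2), 1981.

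[8] M. Gürbüzbalaban and M. L. Overton. On Nesterov's nonsmooth Chebyshev-Rosenbrock functions. *Nonlinear Analysis*, 75(3), 2012.

[9] D. Hanson. On the product of the primes. *Canadian Mathematical Bulletin*, 15(1), 1972.

[10] S. Har-Peled and B. Sadri. How fast is the k-means method? *Algorithmica*, 41(3), 2005.

[11] A. Johansson, J. Kahn, and V. Vu. Factors in random graphs. *Random Structures & Algorithms*, 33(1), 2008.

[12] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23(3), 1986.

[13] S. P. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2):129–137, 1982.

[14] B. Manthey and H. Röglin. Worst-case and smoothed analysis of k-means clustering with Bregman divergences. *Journal of Computational Geometry*, 4(1), 2013.

[15] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

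[16] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete and Computational Geometry*, 45(4):596–616, 2011.
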